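\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Objective Rates for the\\ Stochastic Proximal Distance Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic proximal distance algorithm solves constrained estimation problems by alternating a projection with a proximal step on a sampled loss, under an increasing penalty $\rho_k=\rho_1k^\gamma$. Jiang and Xu bounded the expected objective error of its last iterate by $\bigO(k^{-\gamma/2})$. We show that under their assumptions the exact worst-case order is $k^{-\gamma}$, with no logarithmic factor, for every $\gamma\in(0,1)$. When the losses have curvature lower bounds whose average is positive definite, we prove an explicit finite error bound of this order that is free of the dimension and does not need differentiability. This bound includes $\gamma=1$, where a suitable $\rho_1$ gives $\bigO(1/k)$ at every iteration. No predetermined step sizes give the subgradient method such a guarantee. For $\gamma<1$ we also find the sharp leading constant in this setting. The main device is a coupling of the algorithm with a copy of itself that runs one step ahead.
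\end{abstract}

\section{Introduction}
Many estimation problems ask for the best fit to the data among parameters with a prescribed structure. They take the form
\begin{equation}\label{problem}
\min_{\theta\in C}\;F(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),
\end{equation}
where $f_i$ is the loss at the $i$th observation and $C\subseteq\R^p$ is a constraint set with projection $P_C$. The proximal distance algorithm \citep{keys} penalizes the squared distance to $C$ and sends the penalty to infinity. \citet{jx} proposed a version for large data sets, which draws an index $\xi_k$ at random and sets
\begin{equation}\label{spd}
\theta_k=\argmin_{\theta}\;f_{\xi_k}(\theta)+\frac{\rho_k}{2}\|\theta-P_C(\theta_{k-1})\|^2,\qquad \rho_k=\rho_1k^\gamma .
\end{equation}
The method returns $x_k=P_C(\theta_k)$. Writing $\theta_*$ for the solution of \eqref{problem}, its errors are
\[
\delta_k=\E\|x_k-\theta_*\|^2,\qquad \zeta_k=\E F(x_k)-F(\theta_*).
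\]

For smooth convex losses with curvature at the solution, \citet[Theorems 2 and 3]{jx} prove $\delta_k=\bigO(k^{-\gamma})$ and $\zeta_k=\bigO(k^{-\gamma/2})$ for $\gamma\in(1/2,1]$, with a restriction on $\rho_1$ when $\gamma=1$. The square root appears because $\nabla F(\theta_*)$ need not vanish, so the objective error is linear in the distance to $\theta_*$. General last-iterate arguments recover the full exponent at the price of a factor $\log k$. For closely related methods that factor is real. In particular, the best dimension-free rate that any fixed schedule gives the subgradient method on strongly convex problems is $k^{-1}\log k$ \citep{defeo}.

We show that the iteration \eqref{spd} pays neither the square root nor the logarithm. Our central result is an explicit bound $\zeta_k=\bigO(1/\rho_k)$ for possibly nonsmooth losses under a curvature condition. It holds for every closed convex $C$, involves neither $n$ nor $p$, and covers all $\gamma\in(0,1]$, again with a restriction on $\rho_1$ when $\gamma=1$. For $\gamma<1$ its leading constant is the best possible. We then return to the assumptions of \citet{jx} and obtain the order $k^{-\gamma}$ for all $\gamma<1$, and the order $1/k$ for $\gamma=1$ when $F$ is also strongly convex near $\theta_*$. These last results hold for projected stochastic gradient descent (SGD) as well.

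Section 2 reviews related work. Section 3 describes the coupling behind the analysis, and Section 4 states the results. Section 5 applies them to common models, and Section 6 lists what remains open. All proofs are in the Appendix.

\section{Background and Motivation}
\paragraph{Stochastic Proximal Methods}
The update \eqref{spd} is an instance of the incremental proximal method of \citet{bertsekas}, with learning rate $\alpha_k=1/\rho_k$. \citet{pn} study the same pair of steps. They bound the squared distance of the last iterate under strong convexity, and the objective error of an averaged iterate under convexity. \citet{ryu} and \citet{asi} analyze stochastic proximal point methods under a matrix-valued curvature condition, a form of which we adopt. For the objective error of the last iterate on convex problems, \citet{vaidyan} obtain $\bigO(k^{-1/2}\log k)$ with a constant step tuned to the horizon.

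\paragraph{The Last Iterate}
\citet{sz} proved the rate $k^{-1}\log k$ for SGD on nonsmooth strongly convex problems. The bounds of \citet{lz} for smooth, strongly convex, constrained problems have the same order when the horizon is unknown. In the nonsmooth case, the logarithm is necessary for the standard schedule \citep{harvey} and, along a subsequence, for every predetermined schedule \citep{defeo}. It can be removed at a single iteration chosen in advance \citep{jain}. With a constant step and arbitrary noise of bounded variance, a logarithm is also necessary for smooth convex problems \citep{gs} and for composite ones \citep{cr}.

The closest positive result is due to \citet{cc}. For i.i.d.\ convex Lipschitz losses and a \emph{constant} step, they replace $\log k$ by a factor $p^2/\log(ep)$, for both subgradient and proximal point updates. This does not pass automatically to decreasing steps: without curvature, subgradient steps of order $k^{-1/2}$ can pay a logarithm even when $p=1$ \citep{beretta}.

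\section{A Shifted Coupling of the Algorithm}
It costs nothing to treat a slightly more general iteration. Fix a closed convex set $D\supseteq C$ and a deterministic $x_0\in C$, draw $\xi_1,\xi_2,\dots$ independently and uniformly from $\{1,\dots,n\}$, and let
\begin{equation}\label{iter}
\theta_k=\argmin_{\theta\in D}\;f_{\xi_k}(\theta)+\frac{\rho_k}{2}\|\theta-x_{k-1}\|^2,\qquad x_k=P_C(\theta_k).
\end{equation}
The choice $D=\R^p$ is \eqref{spd}, and $D=C$ is the constrained proximal point method of \citet{asi}. Mini-batches of size $b$ are included by regarding the $\binom nb$ batch averages as the components.

\paragraph{Intuition and Convergence}
The usual one-step inequality reads
\[
\zeta_k\le\frac{\rho_{k+1}}{2}(\delta_k-\delta_{k+1})+\bigO(\alpha_k).
\]
One normally sums it over $k$, which controls only an average of the errors. We instead bound the single difference $\delta_k-\delta_{k+1}$. Let $\nu_k$ be the law of $x_k$ and put
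\[
w_k=W_2(\nu_k,\nu_{k+1})=\min\big\{(\E\|X-Y\|^2)^{1/2}:X\sim\nu_k,\ Y\sim\nu_{k+1}\big\}.
\]
Then $\delta_k-\delta_{k+1}\le2\sqrt{\delta_k}\,w_k$. The iterate moves by about $\alpha_k$ in each step, and the resulting bound $w_k=\bigO(\alpha_k)$ reproduces the rate $k^{-\gamma/2}$. Its \emph{law}, however, moves much more slowly. To see this, take one run at time $k-1$ and another at time $k$, and feed both the same index. Their learning rates differ by at most $\alpha_k/k$, while curvature pulls them together. We will find that $w_k=\bigO(\alpha_k/\sqrt k)$, which is what the rate $\alpha_k$ requires.

\paragraph{Connection to Queueing}
For linear losses on a half-line and a constant step, \eqref{spd} is the recursion for waiting times in a single-server queue. In stationarity $\delta_k=\delta_{k+1}$, and \citet{kingman} used this identity to bound the mean wait by the variance of the increments over twice the drift. Theorem \ref{thm_sharp} below follows his argument, with the bound on $w_k$ in place of stationarity.

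\paragraph{Contrast to Prior Work}
Driving two runs with the same samples is standard, for instance in the Wasserstein analysis of constant-step SGD by \citet{ddb}. Comparisons of deterministic proximal sequences with different steps go back at least to \citet{kobayashi}. More recently, \citet{sk} compared constant-step SGD with runs in which a block of updates is deleted, obtaining last-iterate bounds up to logarithms. The difficulty specific to our setting is that the two runs use different steps and the losses may be nonsmooth. We show that the effect of this mismatch is a difference of consecutive terms of one scalar sequence, so that it can be absorbed into a Lyapunov function.

\section{Theoretical Analysis}
The first two assumptions are in force throughout. We do not need the learning rates to be square summable.

\begin{assumption}\label{a_rho}
$\rho_k=\rho_1k^\gamma$ with $\rho_1>0$ and $0<\gamma\le1$.
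\end{assumption}

\begin{assumption}\label{a_convex}
The set $C$ is closed and convex, each $f_i:\R^p\to\R$ is convex, and $F$ attains its minimum over $C$ at $\theta_*$.
\end{assumption}

We begin with losses that need not be differentiable. Write $\|v\|_H^2=v^THv$.

\begin{assumption}\label{a_curv}
There are $\mu>0$ and symmetric matrices $0\preceq H_i\preceq LI$ such that $f_i-\frac12\|\cdot\|_{H_i}^2$ is convex on $D$ and $\frac1n\sum_iH_i\succeq\mu I$.
\end{assumption}

\begin{assumption}\label{a_growth}
For all $x\in C$ and all $s_i\in\partial f_i(x)$, $\;(\frac1n\sum_i\|s_i\|^2)^{1/2}\le G+L\|x-\theta_*\|$.
\end{assumption}

Each $H_i$ may have rank one, or be zero. If the gradients are $L$-Lipschitz, Assumption \ref{a_growth} holds with $G^2=\frac1n\sum_i\|\nabla f_i(\theta_*)\|^2$.

Let $\lambda_k=2\mu/(\rho_{k+1}+4L)$, and fix any integer $k_0$ with
\begin{equation}\label{k0}
\rho_{k_0}\ge 6L^2/\mu\qquad\text{and}\qquad\kappa:=k_0\lambda_{k_0}>3 .
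\end{equation}
Such a $k_0$ exists whenever $\gamma<1$, and for $\gamma=1$ whenever $\rho_1<2\mu/3$. Define
\[
R^2=\max\Big\{\delta_0,\ \frac{(2\rho_1+4L)G^2}{\mu\rho_1^2}\Big\},\qquad
\Pi_k=\prod_{j=k_0+1}^k(1-\lambda_j),\qquad A=6\sqrt{\frac{\kappa}{\kappa-3}} .
\]
The factor $\Pi_k$ measures how fast the initial error is forgotten, and satisfies $\Pi_k\le(k_0/k)^\kappa=o(k^{-3})$. We first record a bound on the parameter error, of a familiar kind \citep{pn,asi}.

\begin{proposition}\label{prop_dist}
Under Assumptions \ref{a_rho}--\ref{a_growth} and \eqref{k0}, $\delta_k\le R^2$ for all $k$, and for $k\ge k_0$,
\[
\delta_k\le\Delta_k:=\frac{3G^2}{\mu\rho_k}+R^2\Pi_k .
\]
\end{proposition}

Our first theorem makes precise the slow movement of the law of the iterates.

\begin{theorem}\label{thm_law}
Under Assumptions \ref{a_rho}--\ref{a_growth} and \eqref{k0}, for all $k\ge k_0$,
\[
W_2(\nu_k,\nu_{k+1})\le\omega_k:=\frac{AG}{\rho_k\sqrt k}+3R\sqrt{\Pi_k}.
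\]
\end{theorem}

This leads to the main finite error bound.

\begin{theorem}\label{thm_main}
Under Assumptions \ref{a_rho}--\ref{a_growth} and \eqref{k0}, for all $k\ge k_0$,
\[
\zeta_k\le\frac{(G+L\sqrt{\Delta_k})^2}{2\rho_{k+1}}+\rho_{k+1}\,\omega_k\sqrt{\Delta_k}.
\]
In particular $\zeta_k=\bigO(k^{-\gamma})$, uniformly in $n$, $p$ and $C$, and
\[
\limsup_{k\to\infty}\rho_k\zeta_k\le
\begin{cases}
G^2/2&\text{if }\gamma<1,\\
G^2\big(1/2+A\sqrt{3\rho_1/\mu}\big)&\text{if }\gamma=1 .
\end{cases}
\]
\end{theorem}

For example, with $\rho_k=\mu k/2$ we may take $\kappa$ arbitrarily close to $4$, and then $\limsup k\zeta_k\le31G^2/\mu$. The implicit update is essential here. The instances in the $k^{-1}\log k$ lower bound of \citet{defeo} are a quadratic plus a maximum of linear functions on a ball, and they satisfy Assumptions \ref{a_convex}--\ref{a_growth} with $L=\mu$. Hence no predetermined schedule gives the subgradient method the conclusion of Theorem \ref{thm_main} for $\gamma=1$.

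We next turn to the setting of \citet{jx}, where curvature is required only of $F$, and only toward the solution. Assumptions \ref{a_rho}, \ref{a_convex} and \ref{a_jx} are implied by the hypotheses of their Theorem 3.

\begin{assumption}\label{a_jx}
Each $\nabla f_i$ is $L$-Lipschitz, and for some $\mu>0$ and all $x\in C$,
\[
\ip{\nabla F(x)}{x-\theta_*}\ge F(x)-F(\theta_*)+\frac\mu2\|x-\theta_*\|^2 .
\]
\end{assumption}

\begin{theorem}\label{thm_smooth}
Let Assumptions \ref{a_rho}, \ref{a_convex} and \ref{a_jx} hold. Let $x_k$ be generated by \eqref{spd}, or by projected SGD, $x_k=P_C[x_{k-1}-\alpha_k\nabla f_{\xi_k}(x_{k-1})]$.

(a). If $\gamma<1$ or $\rho_1<2\mu$, then $\zeta_k=\bigO(k^{-\gamma}\log k)$. Otherwise $\zeta_k=\bigO(k^{-a})$ for every $a<2\mu/\rho_1$.

(b). If $\gamma<1$, then $\zeta_k=\bigO(k^{-\gamma})$.

(c). Suppose $F$ is also $\mu$-strongly convex on $\{x\in C:\|x-\theta_*\|\le r\}$ for some $r>0$. If $\gamma<1$ or $\rho_1<2\mu/3$, then $\zeta_k=\bigO(k^{-\gamma})$, with a constant that depends only on $\mu,L,r,\rho_1,\gamma,\delta_0$ and $\frac1n\sum_i\|\nabla f_i(\theta_*)\|^4$.
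\end{theorem}

Part (a) is a direct adaptation of \citet{sz}, which we need for part (b). Part (b) also uses the constant-step theorem of \citet{cc}, and its constant depends on $p$. No other result in this paper relies on that theorem. The range of $\rho_1$ in part (c) contains the range $\rho_1\le\mu/(e-1)$ in which \citet{jx} reach their best rate $k^{-1/2}$.

The last theorem sharpens the constant for smooth losses and gives matching lower bounds.

\begin{theorem}\label{thm_sharp}
Consider the iteration \eqref{spd}.

(a). Let Assumptions \ref{a_rho}--\ref{a_growth} hold with $\gamma<1$, and let each $\nabla f_i$ be $L$-Lipschitz. Then
\[
\limsup_{k\to\infty}\rho_k\zeta_k\le\frac{\sigma^2}{2},\qquad \sigma^2:=\frac1n\sum_i\|\nabla f_i(\theta_*)-\nabla F(\theta_*)\|^2 .
\]

(b). Let $C=[0,\infty)$, $n=2$ and $f_\pm(\theta)=\frac\mu2\theta^2+(a\pm\sigma)\theta$ with $0<a<\sigma$. This problem satisfies Assumptions \ref{a_convex}--\ref{a_jx}. For any positive penalties and every $k\ge1$,
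\[
\zeta_k\ge\frac{a(\sigma-a)}{2(\rho_k+\mu)} .
\]
Under Assumption \ref{a_rho} with $\gamma<1$, moreover, $\liminf_k\rho_k\zeta_k\ge\sigma(\sigma-a)/2$.
\end{theorem}

Thus the order $k^{-\gamma}$ cannot be improved. Since $G^2=a^2+\sigma^2$ in the example, letting $a\to0$ shows that the factor $1/2$ is sharp both in part (a) and in Theorem \ref{thm_main} for $\gamma<1$. Table \ref{rates} collects the rates.

\begin{table}[htbp]
\centering
\caption{Orders of $\zeta_k$. The column $\gamma=1$ assumes that $\rho_1/\mu$ is small enough.}\label{rates}
\begin{tabular}{llll}
\toprule
Result&Setting&$\gamma<1$&$\gamma=1$\\
\midrule
\citet{jx}&Assumption \ref{a_jx}, $\gamma>1/2$&$k^{-\gamma/2}$&$k^{-1/2}$\\
Theorem \ref{thm_smooth}(a), (b)&Assumption \ref{a_jx}&$k^{-\gamma}$&$k^{-1}\log k$\\
Theorem \ref{thm_smooth}(c)&also locally strongly convex&$k^{-\gamma}$&$k^{-1}$\\
Theorem \ref{thm_main}&Assumptions \ref{a_curv}, \ref{a_growth} (nonsmooth)&$k^{-\gamma}$&$k^{-1}$\\
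Theorem \ref{thm_sharp}(b)&lower bound, all settings&$k^{-\gamma}$&$k^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Novelty of Theoretical Devices}
The argument of \citet{sz} compares the last iterate with earlier iterates of the same run. It pays for the intervening noise once at each time scale, and this is the source of the logarithm. Theorem \ref{thm_law} compares two runs that receive the same noise, so the noise is paid for only once, in the final step. The proof of Theorem \ref{thm_smooth}(b) uses a different device. It covers the end of the run by a bounded number of blocks, and on each block it follows a constant-step method lifted to one extra dimension.

\section{Examples}
\paragraph{Constrained Linear Regression}
For $f_i(\theta)=\frac12(y_i-a_i^T\theta)^2$ take $H_i=a_ia_i^T$. If the design has full column rank, Theorem \ref{thm_main} applies on every closed convex set. For $\gamma<1$ and batches of size $b$ drawn without replacement, Theorem \ref{thm_sharp}(a) gives
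\[
\limsup_{k\to\infty}\rho_k\zeta_k\le\frac{n-b}{b(n-1)}\cdot\frac{\sigma^2}{2},
\]
where $\sigma^2$ is the variance for a single observation. This quantifies the role of the batch size, a question raised by \citet{jx}.

\paragraph{Constrained Logistic Regression}
With a design of full column rank, $\nabla^2F$ is continuous and positive definite. Hence $F$ is strongly convex on any compact convex $C$, such as the unit ball, and Theorem \ref{thm_smooth}(c) applies.

\paragraph{Nonsmooth Losses}
Hinge, absolute and quantile losses with a ridge term $\frac\mu2\|\theta\|^2$ satisfy Assumptions \ref{a_curv} and \ref{a_growth} with $H_i=\mu I$ and $L=\mu$. The schedule $\rho_k=\mu k/2$ therefore gives $\zeta_k=\bigO(1/k)$ without averaging and without a known horizon.

\section{Discussion}
We have shown that the objective error of the stochastic proximal distance algorithm is of the order of the inverse penalty, as its squared parameter error is. Under a curvature condition, the reason is that the law of the iterate changes far more slowly than the iterate itself.

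Some cases remain open. For $\gamma=1$ we prove only $k^{-1}\log k$ under Assumption \ref{a_jx} alone. We also do not know whether the threshold $\rho_1<2\mu/3$ for the rate $1/k$ is sharp, or whether the constant in Theorem \ref{thm_smooth}(b) must depend on the dimension. Finally, the proofs use nonexpansiveness of $P_C$, and so they do not cover sparsity or rank constraints.

\newpage
\appendix
\section*{Appendix}
\section{Proofs of Theoretical Results}
Every iterate takes finitely many values, so all expectations are finite and optimal couplings exist. We write $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$ and use the nonexpansiveness of $P_C$ freely.

\subsection{Proof of Proposition \ref{prop_dist}}
We start with two lemmas. Parts (a)--(c) of the first are standard \citep{bertsekas,asi}, and part (d) drives the coupling.

\begin{lemma}\label{l_prox}
Let $f:\R^p\to\R$ be convex, with $f-\frac12\|\cdot\|_H^2$ convex on $D$ and $0\preceq H\preceq LI$. Let $x,y\in D$, $s\in\partial f(x)$, $s'\in\partial f(y)$ and $\alpha\ge\beta>0$. Let $x^+$ and $y^+$ minimize $f+\frac1{2\alpha}\|\cdot-x\|^2$ and $f+\frac1{2\beta}\|\cdot-y\|^2$ over $D$, and put $v=x-y$. Then:

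(a). $\|x-x^+\|\le\alpha\|s\|$ and $f(x^+)\ge f(x)-\alpha\|s\|^2$.

(b). Both $2\alpha[f(x^+)-f(y)]$ and $2\alpha[f(x)-f(y)]-\alpha^2\|s\|^2$ are at most $\|v\|^2-\|x^+-y\|^2$.

(c). $\|x^+-y\|^2\le\|v\|^2-\frac{2\alpha}{1+4\alpha L}\|v\|_H^2-2\alpha\ip{s'}{v}+2\alpha^2\|s'\|^2$.

(d). $\|x^+-y^+\|^2\le\|v\|^2-\frac{2\beta}{1+4\beta L}\|v\|_H^2+2(\alpha-\beta)[f(y^+)-f(x^+)]$.
\end{lemma}

\begin{proof}
The vector $(x-x^+)/\alpha$ is a subgradient at $x^+$ of $f$ restricted to $D$. By the curvature hypothesis, for all $z\in D$,
\begin{equation}\label{vi}
\ip{x-x^+}{x^+-z}\ge\alpha[f(x^+)-f(z)]+\tfrac\alpha2\|x^+-z\|_H^2 .
\end{equation}
We also use, for any $w\in\R^p$ and $t>0$,
\begin{equation}\label{quad}
\|v\|^2=\|w\|^2+2\ip{v-w}{w}+\|v-w\|^2,\qquad \|v-w\|^2+t\|w\|_H^2\ge\frac{t}{1+tL}\|v\|_H^2 .
\end{equation}
The inequality follows by minimizing over $w$ in an eigenbasis of $H$.

(a). Taking $z=x$ gives $\|x-x^+\|^2\le\alpha[f(x)-f(x^+)]\le\alpha\|s\|\|x-x^+\|$, which yields both claims.

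(b). Taking $z=y$ and $w=x^+-y$ gives $2\alpha[f(x^+)-f(y)]\le\|v\|^2-\|w\|^2-\|x-x^+\|^2$. For the second claim add $2\alpha[f(x)-f(x^+)]\le\alpha^2\|s\|^2+\|x-x^+\|^2$.

(c). With the same $z$ and $w$, we have $f(x^+)-f(y)\ge\ip{s'}{w}+\frac12\|w\|_H^2$. Hence
\[
2\ip{v-w}{w}\ge2\alpha\ip{s'}{w}+2\alpha\|w\|_H^2\ge2\alpha\ip{s'}{v}-2\alpha^2\|s'\|^2-\tfrac12\|v-w\|^2+2\alpha\|w\|_H^2 .
\]
Now apply \eqref{quad} with $t=4\alpha$.

(d). Let $w=x^+-y^+$. Add \eqref{vi} with $z=y^+$ to its analogue for $y^+$ with $z=x^+$. This gives
\[
\ip{v-w}{w}\ge(\alpha-\beta)[f(x^+)-f(y^+)]+\beta\|w\|_H^2 .
\]
Apply \eqref{quad} with $t=2\beta$, and use $1+2\beta L\le1+4\beta L$.
\end{proof}

The second lemma is a form of that of \citet{chung}.

\begin{lemma}\label{l_seq}
(a). Let $0\le a<\kappa$, $B\ge0$, $c_k\ge0$, and let $\lambda_k\in(0,1)$ satisfy $1-\lambda_k\le(1-1/k)^\kappa$ for $k>k_0\ge1$. Then $\Pi_k=\prod_{j=k_0+1}^k(1-\lambda_j)\le(k_0/k)^\kappa$. If real numbers $y_k$ satisfy $y_k\le(1-\lambda_k)y_{k-1}+\lambda_kBk^{-a}+c_k\Pi_k$ for $k>k_0$, then
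\[
y_k\le\frac{\kappa B}{\kappa-a}k^{-a}+\Pi_k\Big(y_{k_0}+\sum_{j=k_0+1}^kc_j\Big)\qquad(k\ge k_0).
\]

(b). Let $0\le y_k\le(1-c\alpha_k+K\alpha_k^2)y_{k-1}+K\alpha_kk^{-a}$ with $c>0$ and $a\ge0$. If $\gamma<1$ or $a<c/\rho_1$, then $y_k=\bigO(k^{-a})$.
\end{lemma}

\begin{proof}
(a). The bound on $\Pi_k$ telescopes. With $t=a/\kappa$,
\[
(1-\lambda_k)(k-1)^{-a}\le(1-\lambda_k)^{1-t}k^{-a}\le[1-(1-t)\lambda_k]k^{-a}.
\]
Multiplying by $B/(1-t)$ and adding $\lambda_kBk^{-a}$ gives $Bk^{-a}/(1-t)$ on the right. The claim follows by induction.

(b). Choose $c'\in(0,c)$ and $\kappa>a$ with $\lim_kc'k\alpha_k>\kappa$. Part (a) then applies with $\lambda_k=c'\alpha_k$ and a large $k_0$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop_dist}}
\begin{proof}
We first collect some consequences of \eqref{k0}. Assumption \ref{a_curv} forces $\mu\le L$, and $k\lambda_k$ is increasing because $(k+1)^\gamma/k$ is decreasing. Using Bernoulli's inequality, for $k\ge k_0$ we get
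\begin{equation}\label{facts}
\lambda_k<\tfrac12,\quad k\ge7,\quad\rho_k\ge6L,\quad2\mu k>3\rho_k,\quad1-\lambda_k\le1-\kappa/k\le(1-1/k)^\kappa .
\end{equation}

By optimality of $\theta_*$, there are $s_i\in\partial f_i(\theta_*)$ with $\ip{\frac1n\sum_is_i}{x-\theta_*}\ge0$ for all $x\in C$. Apply Lemma \ref{l_prox}(c) with $x=x_{k-1}$, $y=\theta_*$ and $s'=s_{\xi_k}$. Since $\xi_k$ is independent of $x_{k-1}$,
\[
\delta_k\le(1-\lambda_k)\delta_{k-1}+2G^2\alpha_k^2=(1-\lambda_k)\delta_{k-1}+\lambda_k\frac{(\rho_{k+1}+4L)G^2}{\mu\rho_k^2}.
\]
The last fraction is at most $R^2$ because $\rho_{k+1}\le2\rho_k$, so $\delta_k\le R^2$ by induction. For $k>k_0$, \eqref{facts} gives $\rho_{k+1}+4L\le(\frac87+\frac23)\rho_k\le2\rho_k$. Lemma \ref{l_seq}(a) with $a=\gamma$ and $B=2G^2/(\mu\rho_1)$ completes the proof, as $\kappa/(\kappa-\gamma)\le3/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_law}}
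\begin{proof}
Define
\[
u_k=\E f_{\xi_{k+1}}(\theta_{k+1})-F(\theta_*),\qquad m_k=G+L\sqrt{\delta_k},\qquad d_k=\alpha_k-\alpha_{k+1}.
\]
By Assumption \ref{a_growth} and Minkowski's inequality, a subgradient of $f_{\xi_{k+1}}$ at $x_k$ has second moment at most $m_k^2$. The triangle inequality in $L^2$ gives $|\sqrt{\delta_k}-\sqrt{\delta_{k+1}}|\le w_k$, and so $\delta_k-\delta_{k+1}\le2\sqrt{\delta_k}\,w_k$. Lemma \ref{l_prox}(a) and (b) with $x=x_k$ and $y=\theta_*$, together with $\zeta_k\ge0$, now yield
\begin{gather}
-\alpha_{k+1}m_k^2\le u_k\le\rho_{k+1}\sqrt{\delta_k}\,w_k,\label{ubound}\\
\zeta_k\le\tfrac12\alpha_{k+1}m_k^2+\rho_{k+1}\sqrt{\delta_k}\,w_k .\label{zbound}
\end{gather}

\emph{The coupling.} Let $(X,Y)$ be an optimal coupling of $\nu_{k-1}$ and $\nu_k$, and let $\xi$ be an independent uniform index. Let $X^+$ and $Y^+$ be the proximal points of $f_\xi$ over $D$ from $X$ and $Y$, with steps $\alpha_k$ and $\alpha_{k+1}$. Then $(X^+,\xi)$ has the law of $(\theta_k,\xi_k)$, and $(Y^+,\xi)$ has the law of $(\theta_{k+1},\xi_{k+1})$. In particular $(P_C(X^+),P_C(Y^+))$ couples $\nu_k$ and $\nu_{k+1}$. Lemma \ref{l_prox}(d) and Assumption \ref{a_curv} give
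\[
w_k^2\le(1-\lambda_k)w_{k-1}^2+2d_k(u_k-u_{k-1}).
\]
In terms of $V_k=w_k^2-2d_ku_k$, this reads
\begin{equation}\label{lyap}
V_k\le(1-\lambda_k)V_{k-1}-2\big[d_k-(1-\lambda_k)d_{k-1}\big]u_{k-1}.
\end{equation}

\emph{Bounding $V_k$.} Let $k>k_0$. From $d_k=\gamma\alpha_1\int_0^1(k+t)^{-1-\gamma}dt$ we get
\[
(1-1/k)^2d_{k-1}\le d_k\le d_{k-1},\qquad d_k\le\alpha_k/k .
\]
By \eqref{facts}, the bracket in \eqref{lyap} therefore lies in $[0,\lambda_kd_k]$. The lower bound in \eqref{ubound} then gives
\[
V_k\le(1-\lambda_k)V_{k-1}+2\lambda_kd_k\alpha_km_{k-1}^2 .
\]
Proposition \ref{prop_dist} and \eqref{k0} give $m_{k-1}^2\le2G^2+2L^2\Delta_{k-1}\le3G^2+2L^2R^2\Pi_{k-1}$. Since $\lambda_k\Pi_{k-1}\le\Pi_k$,
\[
V_k\le(1-\lambda_k)V_{k-1}+\lambda_k\frac{6G^2}{\rho_1^2}k^{-1-2\gamma}+c_k\Pi_k,\qquad c_k=4L^2R^2d_k\alpha_k .
\]
Here $\sum_{k>k_0}c_k\le4L^2R^2\alpha_{k_0}^2\le R^2/9$. Next, $w_{k_0}\le2R$, and $G/\rho_1\le R/2$ gives $\alpha_{k_0}m_{k_0}\le R/2+R/6\le R$. Thus $V_{k_0}\le4R^2+2R^2/7$ by \eqref{ubound}. Lemma \ref{l_seq}(a) with $a=1+2\gamma\le3$ shows that, for $k\ge k_0$,
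\[
V_k\le\bar V_k:=\frac{6\kappa}{\kappa-3}\cdot\frac{G^2}{k\rho_k^2}+5R^2\Pi_k .
\]

\emph{Returning to $w_k$.} We have $d_k\rho_{k+1}=(1+1/k)^\gamma-1\le1/k$. The upper bound in \eqref{ubound} therefore gives $w_k^2\le\bar V_k+\frac2k\sqrt{\Delta_k}\,w_k$, and hence
\[
w_k\le\sqrt{\bar V_k}+\frac2k\sqrt{\Delta_k}.
\]
By \eqref{facts}, the last term is at most $2\sqrt2\,G/(\rho_k\sqrt k)+\frac27R\sqrt{\Pi_k}$. The theorem follows because $\sqrt6+2\sqrt2\le6$ and $\sqrt5+\frac27\le3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}
\begin{proof}
Insert Proposition \ref{prop_dist} and Theorem \ref{thm_law} into \eqref{zbound}. Since $\Pi_k=o(k^{-3})$, multiplying the resulting bound by $\rho_k$ gives
\[
\rho_k\zeta_k\le\frac{G^2}{2}+AG^2\sqrt{\frac{3\rho_k}{\mu k}}+o(1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm_smooth}}
Below, $K$ denotes a constant independent of $k$ that may change from line to line. Following \citet{lee} and \citet{jx}, we write the implicit step as an explicit step plus a remainder. With $g_k=\nabla f_{\xi_k}(x_{k-1})$, both methods satisfy
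\begin{equation}\label{explicit}
x_k=P_C[x_{k-1}-\alpha_k(g_k+e_k)],\qquad\|g_k+e_k\|\le\|g_k\|,\qquad\|e_k\|\le L\alpha_k\|g_k\| .
\end{equation}
For projected SGD, $e_k=0$. For \eqref{spd}, take $e_k=\nabla f_{\xi_k}(\theta_k)-g_k$ and use Lemma \ref{l_prox}(a) with $H=0$.

\begin{lemma}\label{l_moments}
Let Assumptions \ref{a_rho}, \ref{a_convex} and \ref{a_jx} hold. If $\gamma<1$ or $\rho_1<2\mu$, then $\delta_k=\bigO(\alpha_k)$ and $\E\|x_k-\theta_*\|^4=\bigO(\alpha_k^2)$. Otherwise $\delta_k=\bigO(k^{-a})$ for every $a<2\mu/\rho_1$.
\end{lemma}

\begin{proof}
We first recall an observation of \citet{nng}. For $x\in C$, let $v=x-\theta_*$ and $\phi(t)=F(\theta_*+tv)-F(\theta_*)\ge0$. Assumption \ref{a_jx} says that $(\phi(t)/t)'\ge\frac\mu2\|v\|^2$ on $(0,1]$. Hence $\phi(1)\ge\frac\mu2\|v\|^2$, and so $\ip{\nabla F(x)}{v}\ge\mu\|v\|^2$.

Now put $U=\|x_{k-1}-\theta_*\|^2$, $Z=\ip{g_k}{x_{k-1}-\theta_*}$ and $Q=(\|\nabla f_{\xi_k}(\theta_*)\|+2L\sqrt U)^2$. Then $\E[Z\mid\mathcal F_{k-1}]\ge\mu U$, $Z^2\le UQ$ and $(\|g_k\|+L\sqrt U)^2\le Q$. From \eqref{explicit},
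\begin{align*}
\|x_k-\theta_*\|^2&\le U-2\alpha_kZ+\alpha_k^2Q,\\
\|x_k-\theta_*\|^4&\le U^2-4\alpha_kUZ+10\alpha_k^2UQ+2\alpha_k^4Q^2 .
\end{align*}
With $\chi_k=\E\|x_k-\theta_*\|^4$, it follows that
\begin{align*}
\delta_k&\le(1-2\mu\alpha_k+K\alpha_k^2)\delta_{k-1}+K\alpha_k^2,\\
\chi_k&\le(1-4\mu\alpha_k+K\alpha_k^2)\chi_{k-1}+K\alpha_k^2\delta_{k-1}+K\alpha_k^4 .
\end{align*}
Apply Lemma \ref{l_seq}(b) to the first recursion and then to the second.
\end{proof}

\paragraph{Proof of Theorem \ref{thm_smooth}(a)}
\begin{proof}
By Lemma \ref{l_prox}(b), or by expanding the square in the case of SGD, every $z\in C$ satisfies
\begin{equation}\label{onestep}
2\alpha_{j+1}[f_{\xi_{j+1}}(x_j)-f_{\xi_{j+1}}(z)]\le\|x_j-z\|^2-\|x_{j+1}-z\|^2+\alpha_{j+1}^2\|g_{j+1}\|^2 .
\end{equation}
By Lemma \ref{l_moments}, $\E\|g_j\|^2$ is bounded. For $l=\lfloor k/2\rfloor\le s\le k$, define
\[
S_s=\frac1{k-s+1}\sum_{j=s}^k\alpha_{j+1}\zeta_j .
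\]
Sum \eqref{onestep} over $s\le j\le k$ and take expectations. The choice $s=l$, $z=\theta_*$ gives $S_l\le\delta_l/k+K\alpha_k^2$. The choice $z=x_s$ gives $S_s-\alpha_{s+1}\zeta_s\le K\alpha_k^2$, because $\zeta_s\ge0$ and the steps decrease. Since $(k-s)(S_{s+1}-S_s)=S_s-\alpha_{s+1}\zeta_s$ for $s<k$, we obtain
\[
\alpha_{k+1}\zeta_k=S_k\le\delta_l/k+K\alpha_k^2(2+\log k).
\]
Lemma \ref{l_moments} completes the proof.
\end{proof}

For parts (b) and (c) we compare the algorithm with a process whose noise is additive. Let $\varepsilon_i=\nabla f_i(\theta_*)-\nabla F(\theta_*)$, and let $\Phi$ be any differentiable function with
\begin{equation}\label{close}
\|\nabla\Phi(x)-\nabla F(x)\|\le K\|x-\theta_*\|^2 .
\end{equation}
Set $\eta_k=g_k-\nabla F(x_{k-1})-\varepsilon_{\xi_k}$ and $b_k=e_k+\nabla F(x_{k-1})-\nabla\Phi(x_{k-1})$. Note that $\|\eta_k\|\le2L\|x_{k-1}-\theta_*\|$. Under the hypotheses of either part, \eqref{explicit} and Lemma \ref{l_moments} give
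\begin{equation}\label{additive}
\begin{gathered}
x_k=P_C\big[x_{k-1}-\alpha_k\{\nabla\Phi(x_{k-1})+\varepsilon_{\xi_k}+\eta_k+b_k\}\big],\\
\E[\eta_k\mid\mathcal F_{k-1}]=0,\qquad\E\|\eta_k\|^2\le K\alpha_k,\qquad\E\|b_k\|^2\le K\alpha_k^2 .
\end{gathered}
\end{equation}

Part (b) uses the following special case of a known result.

\begin{lemma}[{\citealp[Theorem 3]{cc}}]\label{l_cc}
Let $\mathcal H\subseteq\R^d$ be closed and convex, let $Z_1,Z_2,\dots$ be i.i.d., and let each $\ell(\cdot,z)$ be convex and $\Lambda$-Lipschitz on $\mathcal H$. Suppose $\mathcal R=\E\,\ell(\cdot,Z_1)$ is finite and has a minimizer over $\mathcal H$ within distance $D_0$ of a deterministic $Y_0\in\mathcal H$. Let $Y_t=P_{\mathcal H}(Y_{t-1}-\beta\Gamma_t)$, where $\beta>0$ and $\Gamma_t$ is an adapted subgradient of $\ell(\cdot,Z_t)$ at $Y_{t-1}$ of norm at most $\Lambda$. Then, for a universal constant $c$ and all $N\ge1$,
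\[
\E\,\mathcal R(Y_N)-\min_{\mathcal H}\mathcal R\le c\Big(\frac{D_0^2}{N\beta}+\frac{d^2}{\log(ed)}\,\beta\Lambda^2\Big).
\]
\end{lemma}

We need to compare with points other than a minimizer. One extra coordinate makes this possible.

\begin{lemma}\label{l_lift}
Let $h:\R^p\to\R$ be convex, differentiable, $M$-Lipschitz, and nonnegative on $C$. Let $y_0\in C$ be deterministic and $y_t=P_C[y_{t-1}-\beta\{\nabla h(y_{t-1})+\varepsilon_{\xi_t}\}]$. Then for all $z\in C$ and $N\ge1$,
\[
\E h(y_N)\le K\Big(h(z)+\frac{\|y_0-z\|^2}{N\beta}+\beta\Big),
\]
where $K$ depends only on $p$, $M$ and $\max_i\|\varepsilon_i\|$.
\end{lemma}

\begin{proof}
Define $\tau>0$ by $N\beta\tau^2=h(z)+\beta$. On $\mathcal H=C\times\R$ consider the convex losses
\[
\ell((x,s),i)=\max\{h(x)+\tau s,0\}+\ip{\varepsilon_i}{x},
\]
which are Lipschitz with $\Lambda=M+\max_i\|\varepsilon_i\|+\tau$. Their mean is nonnegative and vanishes at $(z,-h(z)/\tau)$. Put $s_t=(N-t)\beta\tau$. For $t<N$ we have $h(y_t)+\tau s_t>0$, so $Y_t=(y_t,s_t)$ follows the iteration of Lemma \ref{l_cc}, and $\mathcal R(Y_N)=h(y_N)$. Since $h(z)/\tau\le N\beta\tau$, we may take $D_0^2=\|y_0-z\|^2+4N\beta(h(z)+\beta)$. Finally $\beta\tau^2\le h(z)+\beta$, and Lemma \ref{l_cc} gives the claim.
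\end{proof}

\paragraph{Proof of Theorem \ref{thm_smooth}(b)}
\begin{proof}
\emph{A Lipschitz surrogate.} Let $M=\|\nabla F(\theta_*)\|+L$, let $F^*$ be the convex conjugate of $F$, and set
\[
\Phi(x)=\max_{\|s\|\le M}\{\ip sx-F^*(s)\}.
\]
This function is convex and $M$-Lipschitz, and its gradient is $L$-Lipschitz because $F^*$ is $1/L$-strongly convex. Also $\Phi\le F$, and the values and gradients agree wherever $\|\nabla F\|\le M$, in particular on the unit ball about $\theta_*$. Hence \eqref{close} holds with $K=2L$, the function $h=\Phi-F(\theta_*)$ is nonnegative on $C$, and $F-\Phi\le\frac L2\|\cdot-\theta_*\|^2$. By Lemma \ref{l_moments}, it suffices to show that $\E h(x_k)=\bigO(\alpha_k)$.

\emph{One block.} Let $q=k^{(1-\gamma)/2}$, and take $k$ so large that $q\ge\max\{2,\log k\}$. Fix an integer $1\le N\le k^\gamma$, and put $s=k-N\ge k/2$ and $\beta=\alpha_s\in[\alpha_k,2\alpha_k]$. Start the process of Lemma \ref{l_lift} at $y_s=x_s$, driven by the same indices as the algorithm, and let $v_t=x_t-y_t$.

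For $s<t\le k$ we have $0\le\beta-\alpha_t\le2\beta N/k$. For $x,y\in C$ and $v=x-y$, convexity gives $\ip{\nabla h(x)}{v}\ge h(x)-h(y)\ge\ip{\nabla h(y)}{v}$. Since $h(y)\ge0$,
\[
\|v-\alpha_t\nabla h(x)+\beta\nabla h(y)\|^2\le(1+2L^2\beta^2)\|v\|^2+2(\beta-\alpha_t)h(x)+2(\beta-\alpha_t)^2M^2 .
\]
Apply this at $(x_{t-1},y_{t-1})$. By \eqref{additive}, the remaining terms in the difference of the two updates are $(\beta-\alpha_t)\varepsilon_{\xi_t}-\alpha_t\eta_t$, which is conditionally centered, and $-\alpha_tb_t$. We split off the latter using $\|a+b\|^2\le(1+\beta)\|a\|^2+(1+1/\beta)\|b\|^2$. As $\E h(x_{t-1})\le\zeta_{t-1}$, this gives
\[
\E\|v_t\|^2\le(1+K\beta)\E\|v_{t-1}\|^2+K\big[(\beta-\alpha_t)\zeta_{t-1}+(\beta-\alpha_t)^2+\beta^3\big].
\]
Part (a) gives $\zeta_{t-1}\le K\beta\log k$, and $N\beta\le2/\rho_1$. Iterating from $v_s=0$, and using $N\log k/k\le1/q$, we find
\begin{equation}\label{block}
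\E\|v_t\|^2\le K\alpha_k^2\Big(\frac{N^2\log k}{k}+1\Big)\le K\alpha_k^2\Big(\frac Nq+1\Big)\qquad(s\le t\le k).
\end{equation}

\emph{Chaining the blocks.} Let $N_0=\lfloor k^\gamma\rfloor$ and $N_{j+1}=\lfloor N_j/q\rfloor$, and let $J$ be the first index with $N_J=0$. Then $J\le1+2\gamma/(1-\gamma)$ for every $k$. Put $z_0=\theta_*$. For $j<J$, let $z_{j+1}$ be the value at time $k-N_{j+1}$ of the process $y$ constructed above with $N=N_j$. Each $z_j$ lies in $C$ and is $\mathcal F_{k-N_j}$-measurable. Define
\[
\mathcal E_j=\E\Big[h(z_j)+\frac{\|x_{k-N_j}-z_j\|^2}{(N_j+1)\alpha_k}\Big].
\]
Lemma \ref{l_moments} gives $\mathcal E_0\le K\alpha_k$. Block $j$ has length $N_j-N_{j+1}\ge(N_j+1)/4$. Lemma \ref{l_lift}, applied conditionally on $\mathcal F_{k-N_j}$ with $z=z_j$, therefore gives $\E h(z_{j+1})\le K(\mathcal E_j+\alpha_k)$. By \eqref{block}, the second term of $\mathcal E_{j+1}$ is at most $K\alpha_k$. So $\mathcal E_{j+1}\le K(\mathcal E_j+\alpha_k)$, and since $J$ is bounded, $\mathcal E_J\le K\alpha_k$. We conclude that
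\[
\E h(x_k)\le\E h(z_J)+M\,\E\|x_k-z_J\|\le\mathcal E_J+M\sqrt{\alpha_k\mathcal E_J}\le K\alpha_k .\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem \ref{thm_smooth}(c)}
\begin{proof}
Now take $\Phi=F+\psi$, where $\psi(x)=\mu\max\{\|x-\theta_*\|-r/2,0\}^2$. The function $\psi$ is convex with $2\mu$-Lipschitz gradient, and $\|\nabla\psi(x)\|\le\mu\|x-\theta_*\|^2/r$, so \eqref{close} holds. At distance $t\ge r$ from $\theta_*$, the eigenvalues of $\nabla^2\psi$ are $2\mu$ and $2\mu(1-r/(2t))\ge\mu$. Splitting any segment of $C$ at the sphere of radius $r$ shows that $\Phi$ is $\mu$-strongly convex on all of $C$. Its minimizer over $C$ is $\theta_*$, and $\Phi(\theta_*)=F(\theta_*)$.

Let $y_k$ be generated by \eqref{iter} with $D=C$, $y_0=x_0$, the same indices, and the losses $\Phi+\ip{\varepsilon_i}{\cdot}$. These satisfy Assumptions \ref{a_convex}--\ref{a_growth} with $H_i=\mu I$, with $L+2\mu$ in place of $L$, and with $G^2=\frac1n\sum_i\|\nabla f_i(\theta_*)\|^2$. Since $F\le\Phi$, Theorem \ref{thm_main} gives
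\begin{equation}\label{ref}
\E F(y_k)-F(\theta_*)=\bigO(\alpha_k).
\end{equation}
The optimality condition for $y_k$ is
\[
y_k=P_C\big[y_{k-1}-\alpha_k\{\nabla\Phi(y_{k-1})+\varepsilon_{\xi_k}+\tilde b_k\}\big],\qquad\tilde b_k=\nabla\Phi(y_k)-\nabla\Phi(y_{k-1}),
\]
and $\E\|\tilde b_k\|^2\le K\alpha_k^2$ by Lemma \ref{l_prox}(a) and Proposition \ref{prop_dist}. Compare this with \eqref{additive}, noting that $\varepsilon_{\xi_k}$ cancels. For $v_k=x_k-y_k$, strong convexity and Young's inequality give
\begin{align*}
\E\|v_k\|^2&\le\Big(1+\frac{\mu\alpha_k}{2}\Big)\big[(1-2\mu\alpha_k+K\alpha_k^2)\E\|v_{k-1}\|^2+K\alpha_k^3\big]+\Big(1+\frac2{\mu\alpha_k}\Big)K\alpha_k^4\\
&\le(1-\tfrac32\mu\alpha_k+K\alpha_k^2)\E\|v_{k-1}\|^2+K\alpha_k^3 .
\end{align*}
When $\gamma=1$ we have $3\mu/(2\rho_1)>2$. So in all cases Lemma \ref{l_seq}(b) yields $\E\|v_k\|^2=\bigO(\alpha_k^2)$. By convexity,
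\[
\E[F(x_k)-F(y_k)]\le(\E\|\nabla F(x_k)\|^2)^{1/2}(\E\|v_k\|^2)^{1/2}=\bigO(\alpha_k).
\]
Adding \eqref{ref} proves the rate. Every constant used depends only on the quantities listed in the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm_sharp}}
\begin{proof}
(a). Write $\alpha=\alpha_{k+1}$ and $I_k=x_{k+1}-\theta_{k+1}$. We may take $G^2=\sigma^2+\|\nabla F(\theta_*)\|^2$ in Assumption \ref{a_growth}. Since $\gamma<1$, Proposition \ref{prop_dist} and Theorem \ref{thm_law} give
\begin{equation}\label{steady}
|\delta_k-\delta_{k+1}|\le(\sqrt{\delta_k}+\sqrt{\delta_{k+1}})w_k=o(\alpha^2),\qquad\|\E x_{k+1}-\E x_k\|\le w_k=o(\alpha).
\end{equation}
We have $\theta_{k+1}=x_k-\alpha\nabla f_{\xi_{k+1}}(\theta_{k+1})$ and $\E\|\theta_{k+1}-\theta_*\|\le\sqrt{\delta_k}+\alpha m_k\to0$. Hence
\begin{equation}\label{idle}
\E I_k=\alpha\nabla F(\theta_*)+o(\alpha).
\end{equation}
The projection satisfies $\|x_{k+1}-\theta_*\|^2\le\|\theta_{k+1}-\theta_*\|^2-\|I_k\|^2$. With Lemma \ref{l_prox}(b) and Jensen's inequality, this gives
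\[
2\alpha\zeta_k\le\delta_k-\delta_{k+1}+\alpha^2m_k^2-\|\E I_k\|^2=\alpha^2\sigma^2+o(\alpha^2).
\]

(b). Here $F(\theta)=\frac\mu2\theta^2+a\theta$ and $\theta_*=0$, and the assumptions hold with $H_\pm=L=\mu$. The update is
\[
(1+\mu\alpha)x_{k+1}=\max\{x_k-\alpha S,0\},
\]
where $S=a\pm\sigma$ with equal probabilities, independently of $x_k$. If $S=a-\sigma$, then $x_{k+1}\ge(\sigma-a)/(\rho_{k+1}+\mu)$. The first claim follows from $\zeta_k\ge a\,\E x_k$.

Now let $\gamma<1$, and put $T=\max\{\alpha S-x_k,0\}=(1+\mu\alpha)I_k$. Then $(1+\mu\alpha)^2x_{k+1}^2+T^2=(x_k-\alpha S)^2$, and taking expectations,
\[
2\alpha a\,\E x_k=\delta_k-(1+\mu\alpha)^2\delta_{k+1}+\alpha^2(a^2+\sigma^2)-\E T^2 .
\]
Since $0\le T\le\alpha(a+\sigma)$, \eqref{idle} gives $\E T^2\le\alpha^2a(a+\sigma)+o(\alpha^2)$. By part (a), $\E x_k\le\zeta_k/a=\bigO(\alpha)$. H\"older's inequality and Lemma \ref{l_moments} then give $\delta_k\le(\E x_k)^{2/3}(\E x_k^4)^{1/3}=o(\alpha)$. Together with \eqref{steady}, this shows that $\delta_k-(1+\mu\alpha)^2\delta_{k+1}=o(\alpha^2)$. Therefore
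\[
\zeta_k\ge a\,\E x_k\ge\tfrac12\alpha\,\sigma(\sigma-a)-o(\alpha).\qedhere
\]
\end{proof}

\end{document}
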